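\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,cite,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathfrak R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Removing the Reflection in Constrained Mean--Variance Portfolio
Selection with Gaussian Factors: Log-Concavity, Radial Reflection,
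and Spurious Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflecting the market factors in a bounded domain makes the extended
stochastic Riccati equations (ESREs) of constrained mean--variance portfolio
selection well posed. We determine which reflections give back the original,
unbounded market when the domain is dilated by a factor $R\to\infty$. The
factors form a nondegenerate Ornstein--Uhlenbeck process, the risk premium is
affine, the short rate and the volatility are constant, and portfolios lie in
a closed convex cone. If the domain is smooth and the reflection points
towards the initial state, the Riccati values converge at every horizon,
without any condition on moments or correlations. The proof rests on the fact,
established here, that the Riccati value is log-concave in the factors. If
its logarithm grows at most quadratically, the error is at most $e^{-cR^2}$
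for large $R$, with no explicit dependence of $c$ on the dimension.
Conversely, suppose that admissible portfolios can hedge more than half of the
variance of every factor shock. Then for every non-radial reflection there is
a mean-reverting market whose Sharpe ratio is finite at all horizons, while
its reflected versions have Sharpe ratios of at least $e^{cR^2}$. In
particular, among smooth or convex domains in dimension at least two, normal
reflection is consistent for all these markets only in a ball dilated about
its center.
\end{abstract}

\section{Introduction}

Zhou and Li \cite{ZL} embedded continuous-time mean--variance (MV) portfolio
selection in stochastic linear--quadratic control. A ban on short selling
replaces the single Riccati equation of that theory by two, as shown by Li,
Zhou, and Lim \cite{LZL}. For random coefficients and cone constraints, Hu and
Zhou \cite{HZ} expressed the efficient frontier through a pair of extended
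stochastic Riccati equations (ESREs). Their results require bounded market
coefficients, as do later developments such as \cite{HSX,ZhLi}.

The standard model of return predictability is not of this kind. In the model
of Kim and Omberg \cite{KO}, the risk premium is an Ornstein--Uhlenbeck (OU)
process, and the Riccati equation can explode at a finite horizon. Unbounded
coefficients have been treated under structural or integrability conditions
in \cite{Shen,GLP}. In a general semimartingale market, \v Cern\'y and Kallsen
\cite{CK} and, under cone constraints, Czichowsky and Schweizer \cite{CS}
describe the solution through opportunity processes. With cone constraints
there is in general no closed formula, even for Gaussian factors, so these
processes have to be computed.

Huang, Shao, and Zhang \cite{HSZ} recently proposed to deal with unbounded
coefficients by reflecting the factors in a bounded domain. They identify the
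logarithms of the ESRE solutions with the viscosity solutions of Neumann
problems, and they build a deep solver for an OU process reflected normally
in a ball. Their domain is fixed. This leaves a basic question about the
approach: as the domain grows, does the efficient frontier of the reflected
market approach that of the market one started from?

For pricing equations, the effect of a distant artificial boundary is
controlled by the probability of reaching it, and the choice of boundary
condition matters little \cite{BDR,KN}. That reasoning does not apply here.
A boundary at distance $R$ is reached with probability of order $e^{-cR^2}$,
but near it the investor may obtain a Sharpe ratio of order $e^{CR^2}$.
Uniqueness results for Bellman--Isaacs equations in classes of quadratic
growth, such as \cite{DL}, do not settle the matter either. They would need a
bound on the Neumann solutions that is uniform in $R$, and we shall see that
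such a bound can fail.

We answer the question for Gaussian factor markets with convex cone
constraints, and the answer depends on the direction of reflection. There are
three results. First, if the reflection is \emph{radial}, that is, directed
towards the center of dilation, and the factors start at that center, then the
Riccati values and the optimal terminal wealths converge at every horizon
(Theorem~\ref{thm:conv}). No integrability condition is imposed, so the
critical horizon and all later ones are included. Other initial states are
covered whenever the Riccati value at the center is positive. Second, if the
logarithm of the Riccati value grows at most quadratically, the error of
radial reflection is at most $e^{-cR^2}$ (Theorem~\ref{thm:rate}). For $n$
factors with uniformly bounded data, a radius of order
$\sqrt n+\sqrt{\log(1/\varepsilon)}$ then gives accuracy $\varepsilon$.
Third, if admissible portfolios hedge more than half of the variance of each
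factor shock, every non-radial reflection fails for some mean-reverting market
(Theorem~\ref{thm:fail}). The minimal variance at each target return tends to
zero in the reflected markets, although it is positive in the true one. Thus
the ball used for the computations in \cite{HSZ} is a sound choice, whereas
boxes, non-spherical ellipsoids and off-center balls with normal reflection
can create an asymptotic arbitrage.

The positive results come from the log-concavity of the Riccati value in the
factors. For linear equations, log-concavity goes back to Brascamp and Lieb
\cite{BL}. We prove it with Korevaar's concavity maximum principle
\cite{Kor}; see also \cite{ALL}. We then use an inf-convolution, a
regularization familiar from \cite{LL}, to turn the whole-space solution into
a supersolution of the boundary value problem at a cost independent of $R$.
The negative result uses the change of measure behind large-deviation lower
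bounds for reflected diffusions \cite{AO}.

Section~2 describes the true and the reflected markets. Section~3 treats
radial reflection, and Section~4 treats all other reflections. Section~5
lists what remains open. Appendices~\ref{app:concave} and~\ref{app:bound}
contain the proofs of log-concavity and of the uniform bound.

\section{Problem Formulation}

Let $W$ be an $N$-dimensional Brownian motion with augmented filtration
$(\mathcal F_t)$. We write $^*$ for the transpose, and $|\cdot|$ for the
Euclidean norm of a vector and the operator norm of a matrix. The projection
onto a closed convex set $S$ is $\Proj_S$. All strategies are progressively
measurable.

The $n$ factors and the $m$ stock prices follow
\begin{equation}\label{eq:market}
\begin{aligned}
\mathrm dV_t&=(b+AV_t)\dd t+G\dd W_t,\qquad V_0=v,\\
\mathrm dS_t&=\operatorname{diag}(S_t)
\bigl[r\mathbf 1_m\dd t+\sigma\bigl(\theta(V_t)\dd t+\mathrm dW_t\bigr)\bigr],
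\qquad \theta(v)=\theta_0+\Theta v .
\end{aligned}
\end{equation}
The vector $\pi_t$ of amounts held in the stocks must lie in a set
$\Gamma\subset\R^m$. The next two assumptions are in force throughout.

\begin{assumption}[Gaussian market]\label{ass:market}
The coefficients $b,A,G,r,\sigma,\theta_0,\Theta$ are constant. The matrices
$a:=GG^*$ and $\sigma\sigma^*$ are positive definite, and $\Gamma$ is a
nonempty closed convex cone.
\end{assumption}

\begin{assumption}[Reflection rule]\label{ass:rule}
The set $\D\subset\R^n$ is bounded, open and connected, and $0\in\D$. One of
the following holds.
\begin{itemize}
\item[(S)] $\D$ is smooth, with outer unit normal $\mathbf n$, and $\gamma$
is a smooth vector field with $\ip{\gamma}{\mathbf n}>0$ on $\partial\D$.
\item[(C)] $\D$ is convex, and $\gamma(x)$ stands for any outer unit normal
at $x\in\partial\D$.
\end{itemize}
\end{assumption}

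For $R\ge1$ and $v\in R\overline\D$, the reflected factor process takes values
in $R\overline\D$ and solves
\begin{equation}\label{eq:rsde}
\mathrm dV^R_t=(b+AV^R_t)\dd t+G\dd W_t-\gamma(V^R_t/R)\dd\zeta_t,
\qquad V_0^R=v.
\end{equation}
Here $\zeta$ is continuous and nondecreasing, and it increases only when
$V^R\in R\,\partial\D$. A unique strong solution exists by \cite{LS,DI} in
case (S) and by \cite{Tan} in case (C). The \emph{reflected market} is
\eqref{eq:market} with $V^R$ in place of $V$. Objects that belong to it carry
a superscript $R$.

\begin{definition}
The rule $(\D,\gamma)$ is \emph{radial} if every reflection direction
$\gamma(x)$, $x\in\partial\D$, is a positive multiple of $x$.
\end{definition}

For $n\ge2$, normal reflection is radial if and only if $\D$ is a ball
centered at $0$. Indeed, if $x/|x|$ is the only outer normal at each boundary
point $x$, then $\partial\D$ is $C^1$ and $|x|$ is constant on each of its
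components. For $n=1$, $\D$ is an interval. Hence a radial rule is always of
type (S).

Fix $T>0$. Let $\mathcal G$ be the closure in $L^2$ of the gains
$\int_0^T\ip{u_t}{\theta(V_t)\dd t+\mathrm dW_t}$, where
$u_t=e^{r(T-t)}\sigma^*\pi_t$ is bounded and $\pi_t\in\Gamma$. It is a closed
convex cone. In the reflected market, $\mathcal G^R$ is the usual set of
gains of square-integrable strategies. Given initial wealth $x_0$ and a target
$d>x_0e^{rT}$, the MV problem is
\begin{equation}\label{eq:mv}
\text{minimize }\operatorname{Var}(x_0e^{rT}+g)\quad
\text{over }g\in\mathcal G\text{ with }\E[x_0e^{rT}+g]=d .
\end{equation}

Let $\C=\pm\sigma^*\Gamma$, according to which of the two ESREs is meant.
We show the sign only when it matters. For a bounded $\C$-valued process $k$,
let
\[
\mathrm dX^k_t=X^k_t\ip{k_t}{\theta(V_t)\dd t+\mathrm dW_t},\qquad X^k_0=1 .
\]
Since $\sup_{t\le T}|V_t|$ has Gaussian tails, $\sup_{t\le T}X_t^k$ has
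moments of all orders. Define the \emph{Riccati value}
\begin{equation}\label{eq:value}
P(T,v):=\inf_k\E\bigl[(X^k_T)^2\bigr]\in[0,1].
\end{equation}
A convex combination of $X^k$ and $X^{k'}$ equals $X^{k''}$, where $k''$ is a
weighted average of $k$ and $k'$. So the $L^2$-closure of $\{X_T^k\}$ is
convex and has a unique element $\widehat X$ of least norm. It satisfies
\begin{equation}\label{eq:proj}
\E[\widehat X^2]=P(T,v),\qquad
\E[\widehat XX^k_T]\ge P(T,v)\quad\text{for all }k .
\end{equation}
The following link with \eqref{eq:mv} is standard; compare \cite{HZ,CS}.

\begin{proposition}\label{prop:frontier}
In both markets, $P_\pm(T,v)=\min_{g\in\mathcal G}\E[(1\pm g)^2]$. If
$P_-=P_-(T,v)<1$, the efficient terminal wealth and its variance are
\begin{equation}\label{eq:frontier}
x_0e^{rT}+(d-x_0e^{rT})\frac{1-\widehat X_-}{1-P_-}
\qquad\text{and}\qquad
\frac{P_-}{1-P_-}\,(d-x_0e^{rT})^2 .
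\end{equation}
Thus the maximal squared Sharpe ratio is $1/P_--1$.
\end{proposition}

\begin{proof}
Truncating $u=\pm kX^k$ shows that $X^k_T\in1\pm\mathcal G$. Conversely, let
$u$ be bounded, and stop the process
$X=1\pm\int\ip{u}{\theta\dd t+\mathrm dW}$ when it falls to
$\varepsilon\in(0,1)$. The stopped process is of the form $X^k$, and
$(X_T^k)^2\le X_T^2+\varepsilon^2$. This proves the first assertion.
It follows that $\hat g=1-\widehat X_-$ is the projection of $1$ onto the
cone $\mathcal G$. Hence $\E\hat g=\E\hat g^2=1-P_-$, and
$\E g\le\E[g\hat g]\le\|g\|_{L^2}\sqrt{1-P_-}$ for all $g\in\mathcal G$.
Among the gains with a given positive mean, the multiple of $\hat g$ therefore
has the least norm.
\end{proof}

The reflected market has bounded coefficients. By \cite{HZ,HSX}, the ESRE
\begin{equation}\label{eq:esre}
\mathrm dP^R_t=-\inf_{k\in\C}\bigl\{P^R_t|k|^2
+2\ip{P^R_t\theta(V^R_t)+\Lambda_t}{k}\bigr\}\dd t
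+\ip{\Lambda_t}{\mathrm dW_t},\qquad P^R_T=1,
\end{equation}
has a unique solution such that $P^R$ is bounded and bounded away from zero
and $\Lambda$ is square integrable, and $P^R_0$ is the minimum in
Proposition~\ref{prop:frontier}. By the Markov property,
$P^R_t=P^R(T-t,V^R_t)$. Multiplication by $e^{2r(T-t)}$ gives the ESREs in
the form used in \cite{HSZ}. Our question is whether $P^R(T,v)\to P(T,v)$.

\section{Radial Reflection: Log-Concavity and Convergence}

\subsection{The Logarithmic Equation}

For $j\in\mathbb N\cup\{\infty\}$, put $\C_j=\{k\in\C:|k|\le j\}$ and
\[
h_j(y):=\max_{k\in\C_j}\bigl(2\ip ky-|k|^2\bigr),\qquad
\HH_j(v,p):=\ip{b+Av}{p}+h_j\bigl(G^*p-\theta(v)\bigr)-\tfrac12|G^*p|^2 .
\]
The function $h_j$ is convex, with $\nabla h_j=2\Proj_{\C_j}$, and
$h:=h_\infty=|\Proj_\C(\cdot)|^2$. In general $\HH_j$ is neither convex nor
concave in $p$. It is, however, \emph{convex in $v$}. Set
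\[
\kappa:=1+|b|^2+|\theta_0|^2+\Tr a .
\]
Since $|\nabla h_j(y)|\le2|y|$, there is $K>0$, depending only on
$|A|,|G|,|\Theta|$, such that
\begin{equation}\label{eq:structure}
|\nabla_v\HH_j(v,p)|+|\nabla_p\HH_j(v,p)|\le K(\sqrt\kappa+|v|+|p|)
\qquad\text{for all }j .
\end{equation}
For a function $w(t,v)$ of the remaining time and the factor state, let
\[
\RR_j[w]:=\partial_tw-\tfrac12\Tr(aD^2w)-\HH_j(v,\nabla w).
\]
Let $M_t=(X^{R,k}_t)^2e^{-w(T-t,V^R_t)}$ and $y=G^*\nabla w-\theta$.
It\^o's formula gives
\begin{equation}\label{eq:ito}
\frac{\mathrm dM_t}{M_t}=\bigl(\RR_j[w]+h_j(y)-2\ip{k_t}{y}+|k_t|^2\bigr)\dd t
+\ip{\nabla w}{\gamma}\dd\zeta_t+\ip{2k_t-G^*\nabla w}{\mathrm dW_t}.
\end{equation}
The same identity holds in the true market without the $\mathrm d\zeta$ term.

\begin{proposition}\label{prop:verif}
Let $w\in C^{1,2}([0,T]\times R\overline\D)$ satisfy $w\ge0$ and
$\RR_j[w]\ge0$, and let $\ip{\nabla w}{\gamma(v/R)}\ge0$ on $R\,\partial\D$.
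Then, for each bounded $\C_j$-valued $k$ and each stopping time $\tau\le T$,
\[
\E\bigl[(X^{R,k}_T)^2\mid\mathcal F_\tau\bigr]
\ge(X^{R,k}_\tau)^2e^{-w(T-\tau,V^R_\tau)} .
\]
If $j=\infty$, then $P^R\ge e^{-w}$ on $[0,T]\times R\overline\D$. The same
statements hold in the true market, on $\R^n$ and with no boundary condition.
\end{proposition}

\begin{proof}
By \eqref{eq:ito}, $M$ is a local submartingale. It is dominated by
$(X^{R,k})^2$, whose supremum is integrable, so it is a submartingale.
For the bound on $P^R$, take $\tau=0$ at each horizon in $[0,T]$.
\end{proof}

\subsection{Log-Concavity and a Bound Uniform in the Radius}

For finite $j$, let $P_j$ be the infimum in \eqref{eq:value} over
$\C_j$-valued $k$. Put $q_j=-\log P_j$ and $q=-\log P$. Then
$q_j\uparrow q\in[0,\infty]$. Since the investor may stop trading, each $q_j$
is nonnegative and nondecreasing in the horizon.

\begin{theorem}[Log-concavity]\label{thm:concave}
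For finite $j$, the function $q_j$ belongs to $C^{1,2}([0,T]\times\R^n)$,
solves $\RR_j[q_j]=0$ with $q_j(0,\cdot)=0$, and is convex in $v$.
Consequently, $P(T,\cdot)$ is log-concave. Moreover, if $k$ is bounded and
\begin{equation}\label{eq:feedback}
k_t=\Proj_{\C_j}\bigl(G^*\nabla q_j(T-t,V_t)-\theta(V_t)\bigr)
\end{equation}
after a stopping time $\tau\le T$, then
$\E[(X_T^k)^2\mid\mathcal F_\tau]=(X^k_\tau)^2P_j(T-\tau,V_\tau)$.
\end{theorem}

See Appendix~\ref{app:concave} for the proof. Convexity singles out the radial
direction, because it gives
\begin{equation}\label{eq:radial}
\ip{v}{\nabla q_j(t,v)}\ge q_j(t,v)-q_j(t,0)\ge-q(T,0).
\end{equation}
So $q_j$ misses the boundary inequality of Proposition~\ref{prop:verif} by an
amount that does not grow with $R$. The next theorem repairs this defect at a
bounded cost, although no gradient bound uniform in $j$ is assumed. It is
proved in Appendix~\ref{app:bound}.

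\begin{theorem}[Uniform bound]\label{thm:bound}
Let the rule be radial, and let $P(T,0)>0$. There is $c\in(0,1]$ such that,
for all $R\ge1$, $v\in R\overline\D$ and $j\in\mathbb N$, all $\C_j$-valued
$k$, and all stopping times $\tau\le T$,
\[
\E\bigl[(X^{R,k}_T)^2\mid\mathcal F_\tau\bigr]
\ge c\,(X^{R,k}_\tau)^2P_j(T-\tau,V^R_\tau).
\]
\end{theorem}

\subsection{Convergence at Every Horizon}

\begin{theorem}\label{thm:conv}
Let the rule be radial, and let $T>0$. Suppose that $v=0$, or that
$P(T,0)>0$ and $v\in\R^n$ is arbitrary. Then, as $R\to\infty$,
\[
P^R(T,v)\to P(T,v)\qquad\text{and}\qquad
\widehat X^R\to\widehat X\quad\text{in }L^2 .
\]
When this applies to $P_-$ and $P_-(T,v)<1$, the minimal variances in
\eqref{eq:mv} converge, and the efficient terminal wealths converge in $L^2$.
\end{theorem}

A translation of the factors changes only $b$ and $\theta_0$. So $v=0$ simply
means that the domain is dilated about the initial state.

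\begin{proof}
Let $\tau=\tau_R=\inf\{t:V_t\notin R\D\}\wedge T$. The two markets agree on
$[0,\tau]$, and almost surely $\tau_R=T$ for large $R$. For bounded $k$, the
strategy $k\mathbf 1_{[0,\tau]}$ yields $X^k_\tau$ in the reflected market.
By dominated convergence,
\begin{equation}\label{eq:limsup}
\limsup_{R\to\infty}P^R(T,v)\le P(T,v).
\end{equation}
If $P(T,v)=0$, both limits follow. We may therefore assume $P(T,0)>0$.

Let $k$ be $\C_j$-valued. Let $\widetilde X$ be the terminal wealth obtained
in the true market by using $k$ up to $\tau$ and \eqref{eq:feedback}
afterwards. Put $\varpi=\mathbf 1_{\{\tau=T\}}+c\mathbf 1_{\{\tau<T\}}$.
On $\{\tau=T\}$ we have $\widetilde X=X_T^{R,k}$. Applying
Theorems~\ref{thm:concave} and~\ref{thm:bound} on $\{\tau<T\}$, we obtain
\begin{equation}\label{eq:splice}
\E[\varpi\widetilde X^2]\le\E[(X^{R,k}_T)^2].
\end{equation}
Let $\varepsilon_R=\E[\widehat X^2\mathbf 1_{\{\tau<T\}}]$, which tends to
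zero. By \eqref{eq:proj} and \eqref{eq:splice},
\begin{align*}
\E\bigl[(X^{R,k}_T-\widehat X)^2\mathbf 1_{\{\tau=T\}}\bigr]
&\le\E\bigl[\varpi(\widetilde X-\widehat X/\varpi)^2\bigr]\\
&=\E[\varpi\widetilde X^2]-2\E[\widetilde X\widehat X]+\E[\widehat X^2/\varpi]\\
&\le\E[(X^{R,k}_T)^2]-P(T,v)+\varepsilon_R/c .
\end{align*}
The constant $c$ does not depend on $j$, so we may let
$X_T^{R,k}\to\widehat X^R$ in $L^2$. This gives
\[
0\le\E\bigl[(\widehat X^R-\widehat X)^2\mathbf 1_{\{\tau=T\}}\bigr]
\le P^R(T,v)-P(T,v)+\varepsilon_R/c .
\]
Together with \eqref{eq:limsup}, it shows that $P^R(T,v)\to P(T,v)$ and that
$\widehat X^R\mathbf 1_{\{\tau=T\}}\to\widehat X$ in $L^2$. Since
$\|\widehat X^R\|_{L^2}\to\|\widehat X\|_{L^2}$, the remainder
$\widehat X^R\mathbf 1_{\{\tau<T\}}$ tends to zero. The last assertion follows
from \eqref{eq:frontier}.
\end{proof}

\begin{remark}
The ESREs in \cite{HSZ} allow a factor-dependent short rate. For a bounded
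measurable rate $r(v)$, replace $X_T^k$ by $e^{\int_0^Tr(V_t)\dd t}X^k_T$ in
\eqref{eq:value}, and do the same in the reflected market. The set on which
$P$ is positive does not change, and \eqref{eq:splice} holds with $c$
replaced by $ce^{-4T\|r\|_\infty}$. Hence $P^R$ and $\widehat X^R$ still
converge. Formula \eqref{eq:frontier}, on the other hand, needs a
deterministic rate.
\end{remark}

\subsection{A Gaussian Error Bound}

Choose $r_0,r_1>0$ such that $\{|x|\le r_0\}\subset\D\subset\{|x|\le r_1\}$.

\begin{theorem}\label{thm:rate}
Let the rule be radial, and suppose that
\begin{equation}\label{eq:quad}
-\log P(T,v)\le K_0(\kappa+|v|^2),\qquad v\in\R^n .
\end{equation}
There is $c_1>0$, depending only on $T,K_0,r_0,r_1$ and upper bounds for
$|A|,|G|,|\Theta|$, such that
\[
\bigl|\log P^R(T,v)-\log P(T,v)\bigr|\le e^{-c_1R^2}
\qquad\text{whenever }\max\{\sqrt\kappa,|v|\}\le c_1R .
\]
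\end{theorem}

\begin{proof}
Constants in this proof depend only on the quantities listed. We assume
$R\ge\sqrt\kappa$.

\medskip\noindent\textbf{Step 1. A priori bounds.}
The convex functions $q_j(t,\cdot)$, $t\le T$, lie between $0$ and
$K_0(\kappa+|v|^2)$. Hence $|\nabla q_j|\le C(\sqrt\kappa+|v|)$. Since
$h_j(y)=h(y)$ for $|y|\le j$, they solve $\RR_\infty[q_j]=0$ on any given
bounded set once $j$ is large. By the local $L^p$ and Schauder estimates
\cite{LSU}, the limit $q$ is in $C^{1,2}$ and solves $\RR_\infty[q]=0$. It
inherits the gradient bound and \eqref{eq:radial}. On $R\overline\D$, consider
\[
w(t,v)=q(t,v)+\frac{K_0\kappa|v|^2}{2r_0^2R^2}+C_1\kappa t .
\]
By \eqref{eq:radial}, $\ip{v}{\nabla w}\ge0$ on the boundary. The middle term
has gradient at most $C\kappa/R$, so by \eqref{eq:structure} it changes the
Hamiltonian by at most $C\kappa$. It changes the second-order term by at most
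$C\kappa\Tr a/R^2\le C\kappa$. Thus $\RR_\infty[w]\ge0$ for a suitable $C_1$.
Proposition~\ref{prop:verif} now gives $0\le-\log P^R\le q+C\kappa$.

\medskip\noindent\textbf{Step 2. A submartingale.}
Let $Y^R_t=-\log P^R_t$ and $Z^R_t=-\Lambda_t/P_t^R$. By \eqref{eq:esre},
\begin{equation}\label{eq:logbsde}
\mathrm dY^R_t=-f(V^R_t,Z^R_t)\dd t+\ip{Z^R_t}{\mathrm dW_t},\qquad
Y^R_T=0,\qquad f(v,z):=h(z-\theta(v))-\tfrac12|z|^2 .
\end{equation}
The pair $Y_t=q(T-t,V_t)$, $Z_t=G^*\nabla q(T-t,V_t)$ solves the same
equation with $V$ in place of $V^R$. By Step~1, the difference
$\Delta=Y^R-Y$ satisfies $|\Delta_t|\le K_1(\kappa+|V_t|^2)$ on $[0,\tau_R]$,
for some $K_1>0$. For a constant $\lambda>0$ to be chosen, let
\[
\rho(t)=r_0Re^{-\lambda(T-t)},\qquad
\varsigma=\inf\{t:|V_t|\ge\rho(t)\}\wedge T\le\tau_R .
\]
Assume that $\rho(0)\ge\sqrt\kappa$ and $|v|\le\rho(0)/2$.

The map $\nabla_zf=2\Proj_\C(z-\theta)-z$ is $1$-Lipschitz in $z$. With
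$\eta_t=\nabla_zf(V_t,Z_t)$, we therefore have, on $[0,\varsigma]$,
\[
\mathrm d\Delta_t=e_t\dd t+\ip{Z^R_t-Z_t}{\mathrm dW_t-\eta_t\dd t},\qquad
|e_t|\le\tfrac12|Z^R_t-Z_t|^2,\qquad |\eta_t|\le C\rho(t).
\]
Let $\widehat{\mathbb P}$ be the measure under which
$W-\int_0^{\cdot\wedge\varsigma}\eta\dd t$ is a Brownian motion. By It\^o's
formula, $e^{\Delta}$ and $e^{-\Delta}$ are bounded
$\widehat{\mathbb P}$-submartingales on $[0,\varsigma]$. Hence so is
$e^{|\Delta|}-1$.

\medskip\noindent\textbf{Step 3. A barrier.}
Let $\Phi_t=\exp\{2K_1(2|V_t|^2-\rho(t)^2)\}$. If $\varsigma=T$, then
$\Delta_\varsigma=0$. Otherwise $|V_\varsigma|=\rho(\varsigma)$ and
$|\Delta_\varsigma|\le2K_1\rho(\varsigma)^2$. In both cases,
$e^{|\Delta_\varsigma|}-1\le\Phi_\varsigma$. On $[0,\varsigma]$, the
$\widehat{\mathbb P}$-drift of $\Phi$, divided by $\Phi$, equals
\[
2K_1\bigl(4\ip{V}{b+AV+G\eta}+2\Tr a-2\lambda\rho^2\bigr)+32K_1^2|G^*V|^2
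\le(C_2-4K_1\lambda)\rho^2,
\]
where $C_2$ does not depend on $\lambda$. Take $\lambda=C_2/(4K_1)$. Then
$\Phi$ is a supermartingale on $[0,\varsigma]$, and
\[
|\Delta_0|\le e^{|\Delta_0|}-1\le\widehat\E[\Phi_\varsigma]\le\Phi_0
\le e^{-K_1\rho(0)^2}.
\]
The theorem follows with
$c_1=\min\{1,\ r_0e^{-\lambda T}/2,\ K_1r_0^2e^{-2\lambda T}\}$.
\end{proof}

\begin{remark}
Condition \eqref{eq:quad} holds, for every cone, as long as the matrix
Riccati equation of the unconstrained model has not exploded. To see this, let
$\Pi$ be the projection onto the range of $\sigma^*$, and put
$\bar v=(v,\sqrt\kappa)$,
\[
\bar A=\begin{pmatrix}A&b/\sqrt\kappa\\0&0\end{pmatrix},\qquad
\bar G=\begin{pmatrix}G\\0\end{pmatrix},\qquad
\bar\Theta=\begin{pmatrix}\Theta&\theta_0/\sqrt\kappa\end{pmatrix}.
\]
Suppose that the equation
\[
Q'=\bar A^*Q+Q\bar A+(2\bar G^*Q-\bar\Theta)^*\Pi(2\bar G^*Q-\bar\Theta)
-2Q\bar G\bar G^*Q,\qquad Q(0)=0,
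\]
is solvable on $[0,T]$. It has the form
$Q'=E^*Q+QE+\bar\Theta^*\Pi\bar\Theta$ with $E$ continuous, so $Q\ge0$.
Since $h(y)\le|\Pi y|^2$, Proposition~\ref{prop:verif} applies to
$w=\ip{Q(t)\bar v}{\bar v}+\int_0^t\Tr(\bar G\bar G^*Q)\dd s$. This gives
\eqref{eq:quad} with $K_0=(1+T)\max_{[0,T]}|Q|$. Note also that
$\kappa=O(n)$ when $|G|$ is bounded and $|b|^2+|\theta_0|^2=O(n)$.
\end{remark}

\section{Non-Radial Reflection and Spurious Arbitrage}

\subsection{Rest Points on the Boundary}

A matrix is \emph{stable} if all its eigenvalues have negative real part. A
stable linear drift cannot point radially outwards at any point, but it can
point in any other direction. A non-radial reflection can therefore cancel it
and create a rest point far from the origin.

\begin{proposition}\label{prop:rest}
Suppose that the rule is not radial. Then there exist $\bar x\in\partial\D$,
a stable matrix $B$, a function $\Psi\in C^2(\R^n)$ and $C>0$ such that
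\[
C^{-1}|x-\bar x|^2\le\Psi(x)\le C|x-\bar x|^2
\quad\text{and}\quad\ip{\nabla\Psi(x)}{Bx}\le C\Psi(x)
\qquad\text{on }\overline\D,
\]
and $\ip{\nabla\Psi}{\gamma}\ge0$ on $\partial\D$.
\end{proposition}

\begin{proof}
Choose $\bar x\in\partial\D$ and a reflection direction $\bar\gamma$ at
$\bar x$ that is not a positive multiple of $\bar x$. If
$\bar\gamma=-\ell\bar x$ with $\ell>0$, let $B=-\ell I$. Otherwise the two
vectors are linearly independent. In that case let $B\bar x=\bar\gamma$ and
$B\bar\gamma=-\bar x-\bar\gamma$, and let $B=-I$ on a complement of their
span. In both cases $B$ is stable and
\[
Bx=\bar\gamma+B(x-\bar x).
\]
Our functions $\Psi$ will satisfy $|\nabla\Psi|\le C|x-\bar x|$. For the
drift inequality it is then enough that
$\ip{\nabla\Psi}{\bar\gamma}\le C\Psi$ on $\overline\D$.

In case (C), take $\Psi=|x-\bar x|^2$. Convexity of $\D$ gives
$\ip{x-\bar x}{\bar\gamma}\le0$ on $\overline\D$ and
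$\ip{x-\bar x}{\gamma(x)}\ge0$ on $\partial\D$.

In case (S), let $\phi$ be a smooth function that is positive in $\D$, with
$\phi=0$ and $\nabla\phi=-\mathbf n$ on $\partial\D$. Put
$\bar{\mathbf n}=\mathbf n(\bar x)$. Expanding $\phi$ at $\bar x$ gives
\[
\ip{\bar{\mathbf n}}{x-\bar x}\le C|x-\bar x|^2\ \text{ on }\overline\D,
\qquad
|\ip{\bar{\mathbf n}}{x-\bar x}|\le C|x-\bar x|^2\ \text{ on }\partial\D .
\]
The matrix
$\Sigma=I-\bar\gamma\bar\gamma^*/|\bar\gamma|^2
+\bar{\mathbf n}\bar{\mathbf n}^*/\ip{\bar{\mathbf n}}{\bar\gamma}$
is positive definite, and $\Sigma\bar\gamma=\bar{\mathbf n}$. Hence
$\psi(x)=\ip{\Sigma(x-\bar x)}{x-\bar x}$ satisfies
$\ip{\nabla\psi}{\bar\gamma}\le C\psi$ on $\overline\D$. Since $\gamma$ is
Lipschitz, it also satisfies $\ip{\nabla\psi}{\gamma}\ge-C\psi$ on
$\partial\D$. Take $\Psi=e^{-\mu\phi}\psi$. On the boundary,
$\ip{\nabla\Psi}{\gamma}\ge(\mu\ip{\mathbf n}{\gamma}-C)\psi$, which is
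nonnegative for large $\mu$. The other properties pass from $\psi$ to $\Psi$.
\end{proof}

\subsection{Collapse of the Efficient Frontier}

The investor can exploit the rest point if the stocks are sufficiently
correlated with the factors. We assume that
\begin{equation}\label{eq:span}
|\Proj_{\sigma^*\Gamma}(G^*p)|^2\ge\nu|G^*p|^2
\quad\text{for all }p\in\R^n,\qquad\text{with some }\nu>\tfrac12 .
\end{equation}
The special role of a squared correlation of $1/2$ is familiar from
one-factor models; see Hobson \cite{Hob}. Condition \eqref{eq:span} holds
with $\nu=1$ in a complete market without constraints. It is also compatible
with a ban on short selling. For example, take $N=m=n+1$, $\Gamma=\R^m_+$ and
$G=(I_n,0)$. Let the rows of $\sigma$ be $(e_i^*,\varepsilon)$, where
$e_0,\dots,e_n$ are the vertices of a regular simplex centered at $0$. Then
$\nu$ can be taken close to $1$ when $\varepsilon>0$ is small.

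\begin{theorem}\label{thm:fail}
Suppose that the rule is not radial, and fix $G,\sigma,\Gamma$ satisfying
\eqref{eq:span}. For every $T>0$, there are a stable matrix $A$, a matrix
$\Theta$ and constants $c,C>0$ with the following properties. In the market
with $b=0$ and $\theta_0=0$, for both signs and every $v\in\R^n$,
\[
P_\pm(t,v)\ge e^{-C(t+|v|^2)}\quad\text{for all }t>0,
\qquad\text{but}\qquad
P^R_\pm(T,v)\le e^{-cR^2}\quad\text{for all large }R .
\]
\end{theorem}

\begin{proof}
Take $\bar x,B,\Psi$ from Proposition~\ref{prop:rest}. For small
$\vartheta>0$ and large $s>1/T$, set
\[
A=s(B+2\nu\vartheta a),\qquad \theta(v)=s\vartheta G^*v .
\]

\medskip\noindent\textbf{Step 1. The true market.}
Let $L>0$ solve $B^*L+LB=-I$, and let
$w=s\vartheta(\ip{Lv}{v}+t\Tr(aL))$. Then
$\partial_tw=\frac12\Tr(aD^2w)$. Since $h(y)\le|y|^2$,
\[
\HH_\infty(v,\nabla w)\le\ip{Av}{\nabla w}+|G^*\nabla w-\theta(v)|^2
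\le s^2\vartheta(-1+C\vartheta)|v|^2,
\]
where $C$ does not depend on $s$ or $\vartheta$. Fix $\vartheta<1/C$. Then
$\ip{Av}{Lv}<0$ for $v\ne0$, so $A$ is stable. Also $\RR_\infty[w]\ge0$, and
Proposition~\ref{prop:verif} gives $P_\pm\ge e^{-w}$ at all horizons.

\medskip\noindent\textbf{Step 2. A lower bound for $Y^R_0$.}
Equation \eqref{eq:logbsde} holds for any rule. The process $V^R$ is adapted
to the Brownian motion $a^{-1/2}GW$. By Kobylanski's existence theorem for
quadratic BSDEs \cite{Kob}, \eqref{eq:logbsde} has a solution in that smaller
filtration, with $Y^R$ bounded. By uniqueness, $Z^R$ therefore lies in the
range of $G^*$, as does $\theta$. Replacing $p$ by $-p$ shows that
\eqref{eq:span} also holds for the cone $-\sigma^*\Gamma$. For either sign and
any $\eta\in\R^N$, it follows that
\[
f(V^R,Z^R)\ge\nu|Z^R-\theta|^2-\tfrac12|Z^R|^2
\ge\nu|\theta|^2-\frac{|\eta|^2}{4\nu-2}+\ip{Z^R}{\eta-2\nu\theta}.
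\]
Let $\eta_t$ be bounded and deterministic. Let $\mathbb P^\eta$ be the measure
under which $W^\eta=W-\int(\eta_t-2\nu\theta(V^R_t))\dd t$ is a Brownian
motion. Its density is square integrable, so $\int\ip{Z^R}{\mathrm dW^\eta}$
is a $\mathbb P^\eta$-martingale. With $x_t=V^R_t/R$, we obtain
\begin{equation}\label{eq:lower}
\frac{Y^R_0}{R^2}\ge\nu s^2\vartheta^2\,\E^\eta\!\int_0^T|G^*x_t|^2\dd t
-\frac{1}{(4\nu-2)R^2}\int_0^T|\eta_t|^2\dd t .
\end{equation}
By the choice of $A$,
\[
\mathrm dx_t=(sBx_t+R^{-1}G\eta_t)\dd t+R^{-1}G\dd W^\eta_t
-R^{-1}\gamma(x_t)\dd\zeta_t .
\]

\medskip\noindent\textbf{Step 3. Steering to the rest point.}
Choose a Lipschitz path $\xi:[0,1]\to\overline\D$ from $0$ to $\bar x$ with
$\xi([0,1))\subset\D$. Let $\omega=G^*a^{-1}(\xi'-B\xi)$ and
$E_0=\int_0^1|\omega|^2\dd t$. For $\delta\in(0,1)$, put
$t_\delta=(1-\delta)/s$ and
\[
\eta_t=Rs\,\omega(st)\mathbf 1_{\{t\le t_\delta\}},
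\qquad\text{so that}\qquad\int_0^T|\eta_t|^2\dd t\le R^2sE_0 .
\]
Without the reflection term, the solution $x_t$ would converge to $\xi(st)$
in probability, uniformly on $[0,t_\delta]$, as $R\to\infty$. This part of
the path is a compact subset of $\D$, so the reflected solution converges to
it as well. After $t_\delta$, It\^o's formula, Proposition~\ref{prop:rest}
and Gronwall's inequality give
\[
\E^\eta\Psi(x_t)\le C_s\bigl(\E^\eta\Psi(x_{t_\delta})+R^{-2}\bigr),
\qquad t_\delta\le t\le T,
\]
where $C_s$ does not depend on $R$ or $\delta$. Let $R\to\infty$ and then
$\delta\to0$ in \eqref{eq:lower}. This yields
\[
\liminf_{R\to\infty}\frac{-\log P^R_\pm(T,v)}{R^2}
\ge\nu s^2\vartheta^2|G^*\bar x|^2\Bigl(T-\frac1s\Bigr)-\frac{sE_0}{4\nu-2}.
\]
Since $G^*\bar x\ne0$, the right-hand side is positive for large $s$.
\end{proof}

By \eqref{eq:frontier}, the minimal variance in these reflected markets is
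$O(e^{-cR^2})$ at each target $d$. The true market has a positive minimal
variance and even satisfies \eqref{eq:quad} at every horizon. Combining
Theorems~\ref{thm:conv} and~\ref{thm:fail} gives the following
characterization.

\begin{corollary}\label{cor:iff}
Fix $T>0$ and $G,\sigma,\Gamma$ satisfying \eqref{eq:span}. For a rule as in
Assumption~\ref{ass:rule}, the following are equivalent.
\begin{itemize}
\item[(i)] $P^R_\pm(T,0)\to P_\pm(T,0)$ for all $b,A,\theta_0,\Theta$.
\item[(ii)] The rule is radial.
\end{itemize}
For normal reflection and $n\ge2$, they hold if and only if $\D$ is a ball
centered at the origin.
\end{corollary}

\section{Concluding Remarks}

For Gaussian factor markets with convex cone constraints, radial reflection
about the initial state recovers the true MV problem at every horizon, and no
other rule of type (S) or (C) does so for all such markets. A modeller who
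prefers a smooth, strictly star-shaped region to a ball can keep that region
and replace the normal direction by the radial one. The Neumann condition then
becomes $\ip{v}{\nabla u}=0$.

Theorem~\ref{thm:conv} does not cover a state $v$ with $P(T,v)>0=P(T,0)$. We
do not know whether such states exist, and they are avoided by centering the
domain at the initial state. The proofs also use the convexity of $\Gamma$
and the affine form of the drift and the risk premium. Non-convex cones,
non-Gaussian factors and power utility remain to be studied.

\appendix

\section{Proof of Log-Concavity}\label{app:concave}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
\textbf{Step 1. A classical solution.}
Let $L_j=2j|\Theta|Te^{|A|T}$. Choose a smooth Lipschitz function $\varrho$
with $\varrho(z)=\frac12|z|^2$ for $|z|\le|G|L_j$. Consider the BSDE on
$[0,t]$ with terminal value $0$ and Lipschitz generator
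$h_j(z-\theta(V_s))-\varrho(z)$, and let $u(t,v)$ be its initial value. By
\cite{PP}, $u$ is a continuous viscosity solution of the associated
semilinear equation. That equation is uniformly parabolic, and its
nonlinearity is Lipschitz in the gradient, locally uniformly in $v$. Hence
$u\in C^{1,2}([0,T]\times\R^n)$ by local parabolic regularity \cite{LSU}.

Factor processes started at $v$ and $v'$ differ by $e^{As}(v-v')$, and the
generator is $2j|\Theta|$-Lipschitz in the factor. Linearizing the difference
of the two BSDEs in $z$ and applying Girsanov's theorem gives
$|u(t,v)-u(t,v')|\le L_j|v-v'|$. So the truncation $\varrho$ is inactive, and
$\RR_j[u]=0$.

\medskip\noindent\textbf{Step 2. Identification.}
Apply \eqref{eq:ito} with $w=u$ in the true market. Since $u$ grows at most
linearly, $\sup_tM_t$ is integrable. Thus $M$ is a submartingale for each
$\C_j$-valued $k$. It is a martingale after $\tau$ if $k$ is given there by
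\eqref{eq:feedback} with $u$ in place of $q_j$. This proves that $u=q_j$,
together with the last assertion of the theorem.

\medskip\noindent\textbf{Step 3. Convexity.}
Write $z=(x+y)/2$, and suppose that
\[
2u(t,z)-u(t,x)-u(t,y)-\varepsilon e^{\lambda t}(1+|x|^2+|y|^2)
\]
is positive somewhere, for some $\varepsilon>0$. It then attains its maximum
over $[0,T]\times\R^{2n}$ at a point with $t>0$. At that point, put
$\epsilon=\varepsilon e^{\lambda t}$ and $p=\nabla u(t,z)$. The first-order
conditions are
\[
\nabla u(t,x)=p-2\epsilon x,\qquad\nabla u(t,y)=p-2\epsilon y .
\]
Moving $x$ and $y$ by the same vector gives
$2D^2u(t,z)-D^2u(t,x)-D^2u(t,y)\le4\epsilon I$. The time derivative is
nonnegative at the maximum, so the equation yields
\[
\lambda\epsilon(1+|x|^2+|y|^2)\le2\epsilon\Tr a+2\HH_j(z,p)
-\HH_j(x,p-2\epsilon x)-\HH_j(y,p-2\epsilon y).
\]
By convexity in the first variable,
$2\HH_j(z,p)\le\HH_j(x,p)+\HH_j(y,p)$. All three gradients have norm at most
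$L_j$. By \eqref{eq:structure}, the right-hand side is therefore at most
$C_j\epsilon(1+|x|^2+|y|^2)$, where $C_j$ does not depend on $\varepsilon$ or
$\lambda$. For $\lambda>C_j$ this is a contradiction. Letting
$\varepsilon\to0$ shows that $q_j(t,\cdot)$ is convex. Hence so is
$q(t,\cdot)=\sup_jq_j(t,\cdot)$.
\end{proof}

\section{Proof of the Uniform Bound}\label{app:bound}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $M_0=q(T,0)<\infty$. Constants in this proof may depend on $M_0$, $T$, the
market and $\D$, but not on $j$ or $R$. We construct a function
$w\le q_j+C$ to which Proposition~\ref{prop:verif} applies.

\medskip\noindent\textbf{Step 1. Inf-convolution.}
With $K$ as in \eqref{eq:structure}, let $\alpha(t)=R^2e^{6Kt}$ and
\[
U(t,v)=\min_{y\in\R^n}\Bigl\{q_j(t,y)+\frac{\alpha(t)}2|v-y|^2\Bigr\}.
\]
Then $U$ is convex in $v$ and $0\le U\le q_j$. The minimizer $y=y(t,v)$ is
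the unique solution of $y+\nabla q_j(t,y)/\alpha=v$. It is continuous in
$(t,v)$, and it is $C^1$ in $v$ by the inverse function theorem. By the
envelope theorem, $U\in C^{1,2}$, with
\begin{gather*}
p:=\nabla U=\nabla q_j(t,y)=\alpha(v-y),\qquad
\partial_tU=\partial_tq_j(t,y)+\frac{3K|p|^2}{\alpha}\ge0,\\
D^2U=D^2q_j(t,y)\bigl(I+\alpha^{-1}D^2q_j(t,y)\bigr)^{-1}.
\end{gather*}
Since $q_j$ is convex and nonnegative,
\begin{equation}\label{eq:env}
0\le D^2U\le D^2q_j(t,y),\qquad D^2U\le\alpha I,\qquad|p|^2\le2\alpha U .
\end{equation}
We have $|v-y|=|p|/\alpha\le|p|$. So \eqref{eq:structure} gives
\[
|\HH_j(v,p)-\HH_j(y,p)|\le\frac{K|p|}{\alpha}\bigl(\sqrt\kappa+|v|+2|p|\bigr)
\le\frac{3K|p|^2}{\alpha}+\frac{K(\sqrt\kappa+|v|)^2}{4\alpha}.
\]
Using $\RR_j[q_j](t,y)=0$, we conclude that
\begin{equation}\label{eq:almost}
\RR_j[U]\ge-\frac{K(\sqrt\kappa+|v|)^2}{4R^2}\ge-C
\qquad\text{on }[0,T]\times R\overline\D .
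\end{equation}
Convexity and the bound $U(t,0)\le M_0$ also give
\begin{equation}\label{eq:radialU}
\ip{v}{\nabla U}\ge U-M_0 .
\end{equation}
Thus the boundary inequality can fail only where $U<M_0$. On that set,
\eqref{eq:env} supplies the gradient bound that was not available for $q_j$.

\medskip\noindent\textbf{Step 2. A boundary corrector.}
The rule is radial, so $\ip{x}{\mathbf n(x)}>0$ on $\partial\D$. Hence there
is a smooth $\phi\ge0$ on $\overline\D$ with $\phi=0$ and
$\ip{x}{\nabla\phi}\le-1$ on $\partial\D$. Let
\[
\beta(v)=-R^{-2}\tanh\bigl(R^2\phi(v/R)\bigr).
\]
On $R\overline\D$ it satisfies
\[
-R^{-2}\le\beta\le0,\qquad|\nabla\beta|\le C/R,\qquad|D^2\beta|\le C .
\]
On the boundary, $\beta=0$ and $\ip{v}{\nabla\beta}\ge1$. Fix a smooth
nonincreasing function $\chi$ with $\chi=M_0$ on $[0,M_0]$ and $\chi=0$ on
$[M_0+1,\infty)$. Put $J=\beta\chi(U)$. By \eqref{eq:radialU},
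\begin{equation}\label{eq:bdry}
\ip{v}{\nabla(U+J)}\ge U-M_0+\chi(U)\ge0\qquad\text{on }R\,\partial\D .
\end{equation}

The derivatives of $J$ vanish where $U\ge M_0+1$. Elsewhere, \eqref{eq:env}
gives $|p|\le CR$ and $|D^2U|\le CR^2$. Therefore
\begin{align*}
\partial_tJ&=\beta\chi'\partial_tU\ge0,\\
|\nabla J|&=|\chi\nabla\beta+\beta\chi'p|\le C/R,\\
|D^2J|&\le|\chi||D^2\beta|+2|\chi'||\nabla\beta||p|
+|\beta|\bigl(|\chi''||p|^2+|\chi'||D^2U|\bigr)\le C .
\end{align*}
On the same set, \eqref{eq:structure} gives
$|\HH_j(v,p+\nabla J)-\HH_j(v,p)|\le CR\,|\nabla J|\le C$. Together with
\eqref{eq:almost}, this shows that $\RR_j[U+J]\ge-C_3$ on
$[0,T]\times R\overline\D$, for a constant $C_3\ge0$.

\medskip\noindent\textbf{Step 3. Conclusion.}
Let $w=U+J+M_0+C_3t$. Since $-M_0\le J\le0$, we have
\[
0\le w\le q_j+M_0+C_3T .
\]
Moreover $\RR_j[w]\ge0$. The direction $\gamma(v/R)$ is a positive multiple of
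$v$, so \eqref{eq:bdry} is the boundary inequality required in
Proposition~\ref{prop:verif}. That proposition gives the theorem with
$c=e^{-M_0-C_3T}$.
\end{proof}

\end{document}
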